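\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\ov}{\overline}

\title[The cost of clearing a limit order book]{The cost of clearing a limit order book: thresholds, batch auctions, and buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare trading mechanisms in the Stigler--Luckock model of a limit order book, where orders are never cancelled and limit prices are taken as valuations. The regret after $n$ orders is the shortfall in gains from trade relative to the best matching of those orders. Suppose orders are independent and identically distributed, of bounded size, with price densities bounded above and below. Continuous trading then has regret of order $n$. Every mechanism that leaves no compatible orders behind when it trades, including batch auctions on any schedule, has time-averaged expected regret at least of order $\sqrt n$. We show that holding back $\sqrt n$ units of executable volume gives expected regret $O(\log n)$ at every $n$. This rule needs no knowledge of supply or demand, and no mechanism has time-averaged expected regret of smaller order, even if it knows the future. We also establish price thresholds for batch auctions and fixed buffers, for stationary ergodic order flow satisfying the same density bounds.
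\end{abstract}

\maketitle

\section{Introduction.}\label{sec:intro}

A limit order book (LOB) stores offers to buy and to sell until they can be matched. In a continuous market a match is made as soon as one is possible. In the frequent batch auctions proposed by Budish et al.~\cite{BCS}, matches are made at regular intervals. Both designs \emph{clear} the market: when trading stops, no remaining buyer is willing to pay what a remaining seller asks. Our aim in this paper is to show, in a simple model, that clearing has a cost which no choice of trading times removes, and that a small change to the matching rule does remove it.

The model is due to Stigler~\cite{Stigler} and Luckock~\cite{Luckock}. Bids and asks arrive at random, with independent prices, and wait until they are matched. Kelly and Yudovina~\cite{KY} proved that continuous trading produces two thresholds $\kappa_b<\kappa_a$. In the long run the orders that trade are the bids above $\kappa_b$ and the asks below $\kappa_a$, and the price fluctuates between the thresholds for ever. For unit orders with uniform prices on $(0,1)$ and equal arrival rates, $\kappa_b=1-\kappa_a\approx0.218$. Thus many buyers who value the good at less than $1/2$ obtain it, and many sellers who value it at more than $1/2$ part with it. About $32\%$ of the available gains from trade are lost.

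Kelly and Yudovina put the model forward as a tool for market design, and they discuss batch auctions through their effect on competition between fast traders. In their analysis the investors' orders are still matched one at a time. This leaves two questions. What happens to the thresholds when the orders themselves are batched? And is batching a good way to recover the lost gains from trade?

The second question needs a criterion that charges for delay, since one auction at the end of time would be perfectly efficient. We use the \emph{regret} $R_n$: the largest gains from trade obtainable from the first $n$ orders, less the gains realized by the time those orders have arrived. A good mechanism keeps $R_n$ small for all $n$ at once.

We next describe the rule that does so. The \emph{crossed volume} of a book is the volume that an auction would trade if it were held now. A \emph{buffered market} matches the highest bid with the lowest ask whenever the crossed volume exceeds a level $L$, and otherwise waits. The usual LOB is the case $L=0$. For independent and identically distributed orders of bounded size, with price densities bounded above and below, our main result gives the following orders of growth for $n^{-1}\sum_{k\le n}\BE R_k$.
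\begin{center}
\begin{tabular}{lc}
continuous trading & $n$\\
the best clearing mechanism & $\sqrt n$\\
the buffered market with $L=\lfloor\sqrt k\rfloor$ at the $k$th order & $\log n$\\
the best of all mechanisms & $\log n$
\end{tabular}
\end{center}
The lower bounds in the second and fourth lines hold even for mechanisms that know the price distributions and all future orders. The buffered market knows neither, and uses prices only through their ranking. It also delays few of the orders that matter. The expected volume of waiting bids priced $\delta$ or more above the equilibrium price is $O(1/\delta)$, however large the buffer has grown.

To answer the first question we show that thresholds exist for batch auctions and for fixed buffers, with independence weakened to stationarity and ergodicity. In the uniform example the fraction of the gains from trade that is lost equals $(\kappa_a-\kappa_b)^2$. With Poisson arrivals and auctions at long intervals $\tau$, the width $\kappa_a-\kappa_b$ has order $\tau^{-1/2}$. With a buffer of $L$ units it satisfies
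\begin{equation}\label{eq:intro}
\frac1{4L+3}\le\kappa_a-\kappa_b\le\frac1{2L+1}.
\end{equation}
So a buffer of five units reduces the loss from about $32\%$ to less than $1\%$.

The intuition is as follows. At the equilibrium price, cumulative demand less cumulative supply is a random walk. Large queues build up outside the thresholds, so a mechanism that clears must offset each movement of this walk, and it does so partly with orders that ought not to trade. Auctions at intervals $\tau$ follow the walk sampled at those intervals, which moves a distance of order $\tau^{-1/2}$ per order. This leads to a regret of order $n/\tau$ from bad trades, to which waiting adds a regret of order $\tau$. A buffer need only follow the walk to within $L$, which takes a movement of order $1/L$ per order. Moreover price priority fills the buffer mostly with orders of little surplus. The two costs become $n/L^2$ and $\log L$.

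Previous rigorous work on the model includes that of Swart~\cite{Swart}, who characterized positive recurrence by means of a Lyapunov function. Per\v{z}ina and Swart~\cite{PS} studied how much market making is needed to close the gap between the thresholds. These papers, like~\cite{KY}, treat Poisson arrivals matched one at a time, and rely on Luckock's balance equations. We have no such equations for batches or buffers. We start instead from the monotonicity observed in \cite[Lemma~3.2]{KY}, and use it in the manner of Loynes~\cite{Loynes} and of Baccelli and Foss~\cite{BF}.

Periodic auctions have been studied in other models by Mendelson~\cite{Mendelson} and by Du and Zhu~\cite{DZ}, among others. The closest precedent for the buffer is the work of Loertscher et al.~\cite{LMT}. They show, for known distributions and chiefly for two types on each side, that it can be optimal to store marginal traders up to a threshold. Withholding the least valuable trade is also the idea of McAfee's auction~\cite{McAfee} and its dynamic versions~\cite{BPD}, where the purpose is to make bidding truthful. Our criterion is the all-time regret of Kerimov et al.~\cite{KAG}, who show that, for finitely many types in general position, periodic matching can keep it bounded. Our results show that a continuum of prices behaves differently. Logarithmic regret is familiar in online selection with continuous values~\cite{Lueker,Bray}. There it is the cost of not knowing the future, whereas here it persists under perfect foresight.

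Section~\ref{sec:model} sets out the model and states the results. Section~\ref{sec:prelim} collects the comparison and accounting lemmas used in the proofs, which occupy Section~\ref{sec:proofs}. Section~\ref{sec:discussion} treats discounting and dependent order flow, and describes the limits of the model.

\section{Model and results.}\label{sec:model}

Prices lie in $[0,1]$, orders are divisible, and time runs in steps $n=1,2,\dots$. A step may represent one order or one batch. The book after step $n$ is a pair of finite measures $(B_n,A_n)$, the waiting bids and asks, and it is initially empty. We describe it by its demand and supply curves
\[
D_n(x)=B_n[x,1],\qquad S_n(x)=A_n[0,x].
\]
The crossed volume of a pair of curves is
\[
\chi(D,S)=\max_{x\in[0,1]}\min\{D(x),S(x)\},
\]
and the book is \emph{uncrossed} if this is zero. All demand curves are taken to be zero for $x>1$, and all supply curves to be zero for $x<0$.

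\medskip\noindent{\bf Order flow:} At step $n$ finite measures $b_n$ of bids and $a_n$ of asks arrive. Put $d_n(x)=b_n[x,1]$ and $s_n(x)=a_n[0,x]$, and write $d_{k,n}=d_{k+1}+\dots+d_n$ and $s_{k,n}=s_{k+1}+\dots+s_n$. We use two assumptions.
\begin{itemize}
\item[(S)] The sequence $(b_n,a_n)_{n\in\mathbb Z}$ is stationary and ergodic. The mean measures $\BE b_n$ and $\BE a_n$ have densities $f_b$ and $f_a$ with values in $[m,M]$, where $0<m\le M<\infty$.
\item[(I)] Assumption (S) holds, the steps are independent, and each step brings a single order, of size at most $1$.
\end{itemize}
Under (I) the side, price and size of an order may depend on one another. The continuous LOB of~\cite{KY}, observed at arrival times, satisfies (I) with unit sizes.

Mean demand and supply are $\lambda_b(x)=\int_x^1f_b$ and $\lambda_a(x)=\int_0^xf_a$. The \emph{equilibrium price} $p^*\in(0,1)$ and volume $V_*>0$ are defined by $\lambda_b(p^*)=\lambda_a(p^*)=V_*$. The \emph{imbalance} at step $n$ is $\xi_n=d_n(p^*)-s_n(p^*)$, and $I_n=\xi_1+\dots+\xi_n$.

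\medskip\noindent{\bf Mechanisms:} After the arrivals at step $n$, a \emph{mechanism} executes some volume $v_n\ge0$ of the bids present and the same volume of the asks present. All other orders stay in the book. Its choices may be randomized and may depend on the whole order flow, past and future. We write $U_n=v_1+\dots+v_n$. A mechanism is \emph{clearing} if the book is uncrossed after every step at which $v_n>0$.

Given numbers $L_n\in[0,\infty]$, the \emph{buffered market} executes the highest bids and the lowest asks, in the amount
\[
v_n=\bigl(\chi(D_{n-1}+d_n,\,S_{n-1}+s_n)-L_n\bigr)^+ .
\]
Thus
\begin{equation}\label{eq:update}
D_n=(D_{n-1}+d_n-v_n)^+,\qquad S_n=(S_{n-1}+s_n-v_n)^+ ,
\end{equation}
and $\chi(D_n,S_n)\le L_n$, with equality if $v_n>0$. The maximum in the definition of $v_n$ is attained at the crossing price
\[
p_n=\sup\{x\in[0,1]:D_{n-1}(x)+d_n(x)\ge S_{n-1}(x)+s_n(x)\},
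\]
where $\sup\emptyset=0$, because demand curves are left-continuous and supply curves are right-continuous. So all the executed orders can trade at the price $p_n$ within their limits. Under (I), the choice $L_n\equiv0$ is the continuous market. Taking $L_n=0$ at selected steps, and $L_n=\infty$ at the others, gives batch auctions at the selected steps.

\medskip\noindent{\bf Regret:} The \emph{gains from trade} $G_n$ are the sum of the limit prices of the bids executed by step $n$, less the same sum for asks, each weighted by volume. Let $G_n^*$ be the largest value of this quantity over all choices of equal volumes of bids and asks from the arrivals in steps $1,\dots,n$. The regret is $R_n=G_n^*-G_n\ge0$. Finally, let
\[
Q_n(\delta)=D_n(p^*+\delta)+S_n(p^*-\delta)
\]
be the volume of waiting orders that would gain at least $\delta$ per unit by trading at $p^*$.

\medskip
Our main result compares all mechanisms. The two theorems after it describe the long-run behavior of a fixed design.

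\begin{theorem}[Regret]\label{thm:regret}
Assume \textup{(I)}. There are positive constants $c$, $C$ and $n_0$, depending only on the law of an order, for which the following hold.
\begin{enumerate}
\item In the buffered market with $L_n=\lfloor\sqrt n\rfloor$, for all $n\ge2$ and $\delta>0$,
\[
\BE R_n\le C\log n,\qquad \BE Q_n(\delta)\le C/\delta,\qquad \BE(p_n-p^*)^2\le C/n .
\]
\item Every mechanism has $n^{-1}\sum_{k\le n}\BE R_k\ge c\log n$ for all $n\ge n_0$.
\item Every clearing mechanism has $n^{-1}\sum_{k\le n}\BE R_k\ge c\sqrt n$ for all $n\ge n_0$. Batch auctions at the steps $1,4,9,\dots$ have $\BE R_n\le C\sqrt n$ for all $n$.
\item In the continuous market, $R_n/n$ converges almost surely to a positive constant.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the lower bounds]
There can be no such lower bound at a single step, since one auction held at step $n$ gives $R_n=0$. A rule that rejects or discards orders can be viewed as a mechanism that never executes them. Part 2 applies to such a rule, but it need not be clearing in our sense.
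\end{remark}

\begin{theorem}[Thresholds]\label{thm:threshold}
Assume \textup{(S)}, and consider the buffered market with $L_n\equiv L\in[0,\infty)$. Then $U_n/n$ converges almost surely to a constant $V\ge V_*$, and there are prices $\kappa_b\le p^*\le\kappa_a$ in $[0,1]$ with $\lambda_b(\kappa_b)=V=\lambda_a(\kappa_a)$. The following hold almost surely.
\begin{enumerate}
\item If $0\le x<\kappa_b$ then $D_n(x)\to\infty$, and after a finite time no bid priced below $x$ is executed.
\item If $x>\kappa_b$ then $D_n(x)=0$ infinitely often, and $D_n(x)$ is bounded above by a finite stationary process.
\item The regret satisfies
\[
\frac{R_n}n\to\int_{\kappa_b}^{p^*}(V-\lambda_b(x))\,dx+\int_{p^*}^{\kappa_a}(V-\lambda_a(x))\,dx .
\]
\end{enumerate}
Parts 1 and 2 hold symmetrically for asks and $\kappa_a$.
\end{theorem}

\begin{theorem}[Distance from equilibrium]\label{thm:width}
In the setting of Theorem~\ref{thm:threshold}, let $\rho=M/m$.
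\begin{enumerate}
\item If $L=0$, so that an auction is held at every step, then
\[
\frac{\BE|\xi_1|}{2+4\rho}\le V-V_*\le\frac{\BE|\xi_1|}2 .
\]
\item If \textup{(I)} holds, all orders have unit size, and $L$ is an integer, then
\[
\frac{V_*}{2L+1+\rho(2L+2)}\le V-V_*\le\frac{V_*}{2L+1}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Uniform arrivals]\label{cor:uniform}
Let unit bids and asks arrive as independent Poisson processes of rate $1$, with independent uniform prices. With an integer buffer $L$, enforced after each order, the thresholds satisfy~\eqref{eq:intro}. With batch auctions at intervals $\tau$ they satisfy
\[
\frac{\BE|\xi|}{3\tau}\le\kappa_a-\kappa_b\le\frac{\BE|\xi|}{\tau}.
\]
Here $\xi$ is the difference of two independent Poisson variables of mean $\tau/2$, so that $\BE|\xi|\sim\sqrt{2\tau/\pi}$ as $\tau\to\infty$. In both cases $R_n/G_n^*\to(\kappa_a-\kappa_b)^2$ almost surely.
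\end{corollary}

\section{Preliminary results: monotonicity and accounting.}\label{sec:prelim}

The first three lemmas concern buffered markets, and hold for every sequence of orders. Iterating \eqref{eq:update} gives Lindley's formula
\begin{equation}\label{eq:lindley}
D_n(x)=\max_{0\le k\le n}\bigl\{d_{k,n}(x)-(U_n-U_k)\bigr\},
\end{equation}
and similarly for $S_n$. In terms of $\ov D_n=D_n+U_n$ and $\ov S_n=S_n+U_n$ the dynamics are
\begin{equation}\label{eq:rec}
\begin{gathered}
U_n=\max\bigl\{U_{n-1},\ \chi(\ov D_{n-1}+d_n,\ov S_{n-1}+s_n)-L_n\bigr\},\\
\ov D_n=\max\{\ov D_{n-1}+d_n,\,U_n\},\qquad \ov S_n=\max\{\ov S_{n-1}+s_n,\,U_n\}.
\end{gathered}
\end{equation}
This recursion is nondecreasing in the state $(\ov D,\ov S,U)$, and it commutes with the addition of a common constant to the three coordinates.

\begin{lemma}[Superadditivity]\label{lm:super}
Let $L_n\equiv L$, and let $U_{k,n}$ be the volume traded in steps $k+1,\dots,n$ by a market that is empty after step $k$. Then $U_{j,n}\ge U_{j,k}+U_{k,n}$ for $j\le k\le n$.
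\end{lemma}

\begin{proof}
After step $k$, all three coordinates of the market started at $j$ are at least $U_{j,k}$. Its state therefore dominates the empty state shifted by $U_{j,k}$, and \eqref{eq:rec} preserves this ordering.
\end{proof}

\begin{lemma}[Forced trade]\label{lm:forced}
For $n\ge1$, $0\le k\le n$ and $p\in[0,1]$,
\[
U_n-U_k\ge\min\{D_k(p)+d_{k,n}(p),\ S_k(p)+s_{k,n}(p)\}-L_n .
\]
\end{lemma}

\begin{proof}
We have $D_n(p)\ge D_k(p)+d_{k,n}(p)-(U_n-U_k)$, and likewise for $S_n(p)$. The smaller of $D_n(p)$ and $S_n(p)$ is at most $L_n$.
\end{proof}

We shall compare the book with a system of just two queues. They receive inputs $g_n^b,g_n^a\ge0$. Both are then served by the least common amount that leaves each of them at most $L$, and any service that a queue cannot use is wasted. Let $u_n$ be the cumulative service, and let $\ov q_n^{\,b},\ov q_n^{\,a}$ be the queue lengths plus $u_n$. Starting from zero,
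\begin{equation}\label{eq:two}
u_n=\max\bigl\{u_{n-1},\ \max_{i\in\{a,b\}}(\ov q^{\,i}_{n-1}+g_n^i)-L\bigr\},\qquad
\ov q_n^{\,i}=\max\{\ov q_{n-1}^{\,i}+g_n^i,\,u_n\}.
\end{equation}
If $L=0$ then $\ov q_n^{\,b}=\ov q_n^{\,a}=u_n=\sum_{k\le n}\max(g_k^b,g_k^a)$.

\begin{lemma}[Two queues]\label{lm:two}
Let $L_n\equiv L<\infty$.
\begin{enumerate}
\item If $g_n^b=d_n(p^*)$ and $g_n^a=s_n(p^*)$, then $(\ov D_n(p^*),\ov S_n(p^*),U_n)\le(\ov q_n^{\,b},\ov q_n^{\,a},u_n)$ for all $n$.
\item Suppose $g_n^b\le d_n(y)$ and $g_n^a\le s_n(x)$ for all $n$. If $D_n(y)\le L$ and $S_n(x)\le L$ for all large $n$, then $u_n-U_n$ is bounded above.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursion \eqref{eq:two} is also monotone and commutes with constants. Since $D$ is nonincreasing and $S$ is nondecreasing,
\begin{equation}\label{eq:chi}
\chi(D,S)\le\max\{D(p^*),S(p^*)\}.
\end{equation}
Part 1 follows by induction from \eqref{eq:rec}. In part 2, for large $n$ we have $U_n\ge\ov D_n(y)-L\ge\ov D_{n-1}(y)+g_n^b-L$, and likewise for asks. So from some step onwards $(\ov D_n(y),\ov S_n(x),U_n)$ satisfies \eqref{eq:two} with $\ge$ in place of equality. At that step it dominates $(\ov q_n^{\,b},\ov q_n^{\,a},u_n)$ less some constant, and by induction it continues to do so.
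\end{proof}

The fluctuations of the order flow are measured by
\[
\Phi_n=\max_{k\le n}\ \sup_{x\in[0,1]}\max\bigl\{|d_{0,k}(x)-k\lambda_b(x)|,\ |s_{0,k}(x)-k\lambda_a(x)|\bigr\}.
\]

\begin{lemma}[Fluctuations]\label{lm:fluct}
Under \textup{(S)}, $\Phi_n/n\to0$ almost surely. Under \textup{(I)}, $\BE\Phi_n^2\le128n$.
\end{lemma}

\begin{proof}
The first claim follows from the ergodic theorem at rational $x$, because the curves are monotone and their means are continuous. For the second, $\sup_x|d_{0,k}(x)-k\lambda_b(x)|$ is a submartingale in $k$. By symmetrization, its $L^2$ norm at $k=n$ is at most twice that of $\sup_x|\sum_{j\le n}\sigma_jd_j(x)|$, where the $\sigma_j$ are independent random signs. Condition on the orders and sort them by price. The last supremum is then bounded by the maximum modulus of a martingale with at most $n$ steps, each of size at most $1$. Applying Doob's inequality twice bounds the $L^2$ norm of the demand part of $\Phi_n$ by $8\sqrt n$. The supply part has the same bound.
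\end{proof}

Now consider an arbitrary mechanism. Bids above $p^*$ and asks below $p^*$ are called \emph{intramarginal}, and the other orders are \emph{extramarginal}. Almost surely no volume arrives at $p^*$ itself. Let $Y_n(\delta)$ be the volume of extramarginal orders executed by step $n$ whose prices are more than $\delta$ from $p^*$, and let $Y_n=Y_n(0)$. Put
\[
H_n=\int_0^1Q_n(\delta)\,d\delta,\qquad X_n=\int_0^1Y_n(\delta)\,d\delta .
\]
Thus $H_n$ is the sum of $|\text{price}-p^*|$, weighted by volume, over the intramarginal orders still waiting. Similarly $X_n$ is this sum over the extramarginal orders already executed. Let $P_n$ be this sum over all the intramarginal orders that have arrived.

\begin{lemma}[Decomposition of regret]\label{lm:decomp}
Under \textup{(S)}, every mechanism satisfies
\[
H_n+X_n-\frac{2\Phi_n^2}{mn}\le R_n\le H_n+X_n .
\]
\end{lemma}

\begin{proof}
Equal volumes of bids and asks are executed, so we may measure prices from $p^*$. This gives $G_n=P_n-H_n-X_n$. The optimum pairs the best bids with the best asks for as long as they are compatible, so
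\begin{equation}\label{eq:opt}
G_n^*=\int_0^1\min\{d_{0,n}(x),s_{0,n}(x)\}\,dx .
\end{equation}
Also $P_n=\int_{p^*}^1d_{0,n}+\int_0^{p^*}s_{0,n}$. Hence
\[
P_n-G_n^*=\int_{p^*}^1(d_{0,n}-s_{0,n})^++\int_0^{p^*}(s_{0,n}-d_{0,n})^+ .
\]
At distance $\delta$ from $p^*$ each integrand is at most $(2\Phi_n-2m\delta n)^+$. Therefore $0\le P_n-G_n^*\le2\Phi_n^2/(mn)$.
\end{proof}

\section{Proof of main results.}\label{sec:proofs}

We treat fixed designs first, then the upper bounds in Theorem~\ref{thm:regret}, and finally its lower bounds. The constants $c$ and $C$ may change from line to line, and depend only on the law of an order.

\subsection{Thresholds.}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The array $(U_{k,n})$ is stationary and superadditive, and $0\le U_{k,n}\le\min\{d_{k,n}(0),s_{k,n}(1)\}$. We apply the subadditive ergodic theorem~\cite{K73} to the shift and to its inverse. It shows that $U_{0,n}/n$ and $U_{-n,0}/n$ both converge almost surely to $V=\sup_n\BE U_{0,n}/n$. Lemma~\ref{lm:forced}, with $k=0$ and $p=p^*$, gives $V\ge V_*$. Since also $V\le\min\{\lambda_b(0),\lambda_a(1)\}$, the prices $\kappa_b$ and $\kappa_a$ are well defined.

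If $x<\kappa_b$ then $\lambda_b(x)>V$, so $D_n(x)\ge d_{0,n}(x)-U_n\to\infty$. A bid below $x$ can be executed at step $n$ only if $D_n(x)=0$. This proves part 1.

If $x>\kappa_b$ then $\lambda_b(x)<V$. By \eqref{eq:lindley} and Lemma~\ref{lm:super},
\[
D_n(x)\le\sup_{-\infty<k\le n}\{d_{k,n}(x)-U_{k,n}\}.
\]
The right-hand side is stationary in $n$. It is finite because the term in braces tends to $-\infty$ as $k\to-\infty$. If $D_n(x)$ were positive for all $n>k$, it would equal $D_k(x)+d_{k,n}(x)-(U_n-U_k)$, which tends to $-\infty$. This proves part 2.

By \eqref{eq:lindley} and Lemma~\ref{lm:fluct}, $D_n(x)/n\to(\lambda_b(x)-V)^+$ uniformly in $x$. The volume of executed bids priced below $x$ is therefore
\[
U_n-d_{0,n}(x)+D_n(x)=n(V-\lambda_b(x))^++o(n).
\]
The same statements hold for asks. So $H_n/n\to0$, and $X_n/n$ tends to the limit in part 3. Lemmas~\ref{lm:fluct} and~\ref{lm:decomp} complete the proof.
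\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $w=V-V_*$. Both thresholds lie within $w/m$ of $p^*$, so
\begin{equation}\label{eq:outer}
\min\{\lambda_b(\kappa_a),\lambda_a(\kappa_b)\}\ge V_*-\rho w .
\end{equation}
Take $x<\kappa_b$ and $y>\kappa_a$. If $y\le1$ then $S_n(y)\to\infty$, so eventually $D_n(y)\le L$. If $y>1$ then $D_n(y)=0$. In the same way $S_n(x)\le L$ eventually. Thus part 2 of Lemma~\ref{lm:two} applies.

Suppose $L=0$. The lemma and the ergodic theorem give
\[
\BE\max\{d_1(y),s_1(x)\}\le V\le\BE\max\{d_1(p^*),s_1(p^*)\}=V_*+\tfrac12\BE|\xi_1| .
\]
The two expected maxima differ by at most $(V_*-\lambda_b(y))+(V_*-\lambda_a(x))$. Letting $x\uparrow\kappa_b$ and $y\downarrow\kappa_a$, and using \eqref{eq:outer}, we obtain $\frac12\BE|\xi_1|-2\rho w\le w\le\frac12\BE|\xi_1|$. This is part 1.

For part 2, feed the two queues independently at each step with at most one unit, which goes to each queue with probability $\mu>0$. Once the longer queue reaches length $L$, the maximum of the two lengths stays at $L$. The difference of the lengths is then a symmetric nearest-neighbor walk on $\{-L,\dots,L\}$, with steps out of this set suppressed. Its stationary law is uniform. A unit of service occurs exactly when an arrival finds its own queue at length $L$, which is the case in $L+1$ of the states. Hence
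\[
\frac{u_n}n\to\mu\,\frac{2L+2}{2L+1},
\]
and this also holds for $\mu=0$. Part 1 of Lemma~\ref{lm:two}, with $\mu=V_*$, gives the upper bound. For the lower bound, thin the inputs $d_n(y)$ and $s_n(x)$ at random to the common rate $\min\{\lambda_b(y),\lambda_a(x)\}$. Part 2 of the lemma and \eqref{eq:outer} give $V_*+w\ge(V_*-\rho w)(2L+2)/(2L+1)$, which rearranges to the claim.
\end{proof}

Under (I) we have $\BE|\xi_1|=2V_*>0$. So $V>V_*$ when $L=0$, and part 4 of Theorem~\ref{thm:regret} follows from part 3 of Theorem~\ref{thm:threshold}.

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Here $f_a$ and $f_b$ equal a constant $f$, which is $1/2$ when a step is an order and $\tau$ when a step is a batch. So $\rho=1$, $V_*=f/2$ and $V-V_*=f(\kappa_a-\kappa_b)/2$, and the bounds follow from Theorem~\ref{thm:width}. Also $R_n/n\to f(\kappa_a-\kappa_b)^2/4$, while $G_n^*/n\to f/4$ by \eqref{eq:opt}.
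\end{proof}

\subsection{Upper bounds on regret.}

From now on we assume (I). We begin with some estimates that hold in any buffered market. Let $\Theta_n=2\Phi_n+Y_n$, which is nondecreasing in $n$. Every executed bid is either intramarginal or counted in $Y_n$, so $U_n\le d_{0,n}(p^*)+Y_n$. Together with Lemma~\ref{lm:forced} this gives
\begin{equation}\label{eq:U}
nV_*-\Phi_n-L_n\le U_n\le nV_*+\Phi_n+Y_n .
\end{equation}
For the same reason $D_n(p^*)\le d_{0,n}(p^*)-U_n+Y_n$, and likewise for asks. Hence
\begin{equation}\label{eq:Q0}
Q_n(\delta)\le2(\Theta_n+L_n),\qquad \delta\ge0 .
\end{equation}
The upper bound in \eqref{eq:U} also gives
\begin{equation}\label{eq:wall}
\begin{aligned}
D_k(p^*-\delta)&\ge d_{0,k}(p^*-\delta)-U_k\ge m\delta k-\Theta_k, &&0\le\delta\le p^*,\\
S_k(p^*+\delta)&\ge s_{0,k}(p^*+\delta)-U_k\ge m\delta k-\Theta_k, &&0\le\delta\le1-p^* .
\end{aligned}
\end{equation}
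By \eqref{eq:lindley}, the volume of bids below $x$ executed by step $n$ is $\max_{0\le k\le n}\{U_k-d_{0,k}(x)\}$, and similarly for asks. So $Y_n(\delta)\le2\max_{1\le k\le n}(\Theta_k-m\delta k)^+$. Group the values of $k$ into ranges $(K/2,K]$, with $K$ a power of two, and integrate over $\delta$. This yields
\begin{equation}\label{eq:X}
X_n\le\sum_{\substack{K=1,2,4,\dots\\ K<2n}}\frac{2\Theta_K^2}{mK}.
\end{equation}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:regret}]
Let $L_n=\lfloor\sqrt n\rfloor$, so that $L_n\ge\sqrt n/2$. We first show that few extramarginal orders trade. This confines the price at which the book is crossed, which in turn forces trade to continue at a steady rate.

\smallskip
{\bf Step 1: extramarginal volume.} Let $Z_n=D_n(p^*)-S_n(p^*)$. Then $Z_n=Z_{n-1}+\xi_n+\eta_n$, where $\eta_n$ is the volume of extramarginal bids executed at step $n$ less the volume of extramarginal asks executed at that step.

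If an extramarginal bid is executed at step $n$, then $D_n(p^*)=0$ by price priority. Also $\chi(D_n,S_n)=L_n$, so \eqref{eq:chi} gives $Z_n\le-L_n$. Likewise $Z_n\ge L_n$ if an extramarginal ask is executed. The two cases exclude one another, so $|\eta_n|=Y_n-Y_{n-1}$ and $Z_n\eta_n\le-L_n|\eta_n|$. Therefore
\[
(Z_{n-1}+\xi_n)^2=(Z_n-\eta_n)^2\ge Z_n^2+2L_n|\eta_n| .
\]
Summing, and using $|\xi_k|\le1$, we obtain
\[
Z_n^2+2\sum_{k\le n}L_k|\eta_k|\le n+2\sum_{k\le n}Z_{k-1}\xi_k .
\]
The last sum is a martingale, so $\BE Z_n^2\le n$ for all $n$. It follows that the martingale has second moment at most $n^2/2$, and hence that $\|\sum_{k\le n}L_k|\eta_k|\|_2\le2n$. For $k\in(K/2,K]$ we have $L_k\ge\sqrt K/3$, so $\|Y_K-Y_{\lfloor K/2\rfloor}\|_2\le6\sqrt K$. Summing over powers of two, and using Lemma~\ref{lm:fluct}, gives
\begin{equation}\label{eq:Theta}
\BE\Theta_n^2\le Cn .
\end{equation}

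\smallskip
{\bf Step 2: waiting orders.} We show that $\BE Q_n(\delta)\le C/\delta$. Since $Q_n$ is nonincreasing and vanishes for $\delta>1$, we may suppose $\delta\le\min(p^*,1-p^*)$. Put
\[
\epsilon=\frac{m\delta}{4M},\qquad \mathcal G=\{2\Theta_n+L_n\le m\epsilon n/2\}.
\]
Off $\mathcal G$, the bound \eqref{eq:Q0} gives $Q_n(\delta)\le4(2\Theta_n+L_n)^2/(m\epsilon n)$. By \eqref{eq:Theta} this has expectation at most $C/\delta$.

Now suppose $\mathcal G$ holds. Let $x=p^*+\delta$, and let $\Gamma_k=d_{k,n}(x)-(U_n-U_k)$ be the $k$th term in \eqref{eq:lindley}. If $v_k=0$ then $\Gamma_{k-1}\ge\Gamma_k$. So the maximum is attained either at $k=0$ or at a step with $v_k>0$. For $k\le n/2$, \eqref{eq:U} and the inequality $\lambda_b(x)\le V_*-m\delta$ give
\[
\Gamma_k\le4\Phi_n+Y_n+L_n-m\delta n/2\le0 .
\]

Consider a step $k>n/2$ with $v_k>0$. There is a price $p$ at which $D_k(p)$ and $S_k(p)$ are both at least $L_k$. By \eqref{eq:wall} and the definition of $\mathcal G$, the quantities $D_k(p^*-\epsilon)$ and $S_k(p^*+\epsilon)$ are also at least $L_k$. By monotonicity of the curves, we may therefore replace $p$ by the nearest point of $[p^*-\epsilon,p^*+\epsilon]$. Lemma~\ref{lm:forced} now gives
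\[
U_n-U_k\ge\min\{d_{k,n}(p^*+\epsilon),\ s_{k,n}(p^*-\epsilon)\}-(L_n-L_k).
\]
On $\mathcal G$ we have $\sqrt n/2\le L_n\le m\epsilon n/2$, so
\[
L_n-L_k\le1+(n-k)/\sqrt n\le1+m\epsilon(n-k).
\]
Hence $\Gamma_k\le1+\max(W_k,W_k')$, where
\[
W_k=\sum_{j=k+1}^n\bigl(d_j(x)-d_j(p^*+\epsilon)+m\epsilon\bigr),\qquad
W_k'=\sum_{j=k+1}^n\bigl(d_j(x)-s_j(p^*-\epsilon)+m\epsilon\bigr).
\]

These sums do not involve the book. Read backwards from $k=n$, each is a random walk whose steps have variance at most $1$ and mean at most $-m\delta+2M\epsilon=-m\delta/2$. Kingman's inequality~\cite{K62} states that a random walk from $0$, with step mean $-\mu<0$ and step variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$. Thus
\[
\BE[D_n(x);\mathcal G]\le1+\BE\max_{k\le n}W_k+\BE\max_{k\le n}W_k'\le1+\frac2{m\delta}.
\]
The argument for $S_n(p^*-\delta)$ is symmetric.

\smallskip
{\bf Step 3: regret and prices.} By \eqref{eq:Q0} and \eqref{eq:Theta} we also have $\BE Q_n(\delta)\le C\sqrt n$. So for $n\ge2$,
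\[
\BE H_n\le C\int_0^1\min(\sqrt n,1/\delta)\,d\delta\le C\log n .
\]
By \eqref{eq:X} and \eqref{eq:Theta}, $\BE X_n\le C\log n$. Lemma~\ref{lm:decomp} gives the bound on $\BE R_n$.

Just before the trade at step $n$, the crossed volume is at most $L_n+1$. Suppose $m\delta n>\Theta_n+L_n+1$ and $p^*+\delta\le1$. By \eqref{eq:wall}, the supply at $p^*+\delta$ at that moment exceeds $L_n+1$, and so it exceeds the demand there. Hence $p_n\le p^*+\delta$. With the symmetric bound we get $|p_n-p^*|\le(\Theta_n+L_n+1)/(mn)$, and \eqref{eq:Theta} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in part 3 of Theorem~\ref{thm:regret}]
Let $n$ be a square. Regard each batch as one step, and apply part 1 of Lemma~\ref{lm:two} with $L=0$. Since
\[
Y_n=\bigl(\ov D_n(p^*)-d_{0,n}(p^*)\bigr)+\bigl(\ov S_n(p^*)-s_{0,n}(p^*)\bigr),
\]
this gives $Y_n\le\sum_{j\le\sqrt n}|I_{j^2}-I_{(j-1)^2}|$. The $j$th term has $L^2$ norm at most $\sqrt{2j}$, and $Y$ is constant between auctions. So $\BE\Theta_k^2\le Ck^{3/2}$ for all $k$, and \eqref{eq:X} gives $\BE X_n\le C\sqrt n$.

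The book is uncrossed after step $n$, so \eqref{eq:wall} shows that $Q_n(\delta)=0$ for $\delta>\Theta_n/(mn)$. By \eqref{eq:Q0}, $H_n\le2\Theta_n^2/(mn)$. Thus $\BE R_n\le C\sqrt n$ at squares. Between auctions the regret grows by at most $1$ per step, by \eqref{eq:opt}, so the bound extends to all $n$.
\end{proof}

\subsection{Lower bounds on regret.}

We now allow an arbitrary mechanism. The next lemma says that a movement of the imbalance must be absorbed by waiting orders, by extramarginal trades, or by orders priced close to $p^*$. We use it to bound from below the variation of a path that stays near a random walk, as in the theory of truncated variation~\cite{LM}. The lemma holds path by path, which is why foresight does not help.

Let $N_n(\delta)$ be the volume of orders arriving by step $n$ with prices within $\delta$ of $p^*$. Then $\BE N_n(\delta)\le4M\delta n$.

\begin{lemma}[Absorbing the imbalance]\label{lm:absorb}
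For each $\delta>0$ there is a nondecreasing process $J$, with $0\le J_n\le Y_n+2N_n(\delta)$, such that
\[
|I_l-I_k|\le Q_k(\delta)+Q_l(\delta)+J_l-J_k,\qquad 0\le k\le l .
\]
\end{lemma}

\begin{proof}
Call an intramarginal order \emph{outer} if its price is at least $\delta$ from $p^*$, and \emph{inner} otherwise. Then $I_n$ is the sum of three terms, each a volume of bids less a volume of asks. They come from the waiting outer orders, the executed outer orders, and the inner arrivals.

The first term is $D_n(p^*+\delta)-S_n(p^*-\delta)$, which has modulus at most $Q_n(\delta)$. Since bids and asks are executed in equal volumes, the second term equals the executed volume of non-outer asks less that of non-outer bids. So we may take $J_n$ to be the executed volume of non-outer orders plus the volume of inner arrivals.
\end{proof}

Put
\[
\Lambda_n=\frac1n\sum_{k=1}^{2n}\BE(H_k+X_k).
\]
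By Lemmas~\ref{lm:fluct} and~\ref{lm:decomp}, $n^{-1}\sum_{k\le2n}\BE R_k\ge\Lambda_n-C$. Since regret is nonnegative, it suffices to prove the lower bounds for $\Lambda_n$.

For any $\delta>0$ we have $X_n\ge\delta Y_n(\delta)\ge\delta(Y_n-N_n(\delta))$. Taking expectations and optimizing over $\delta$ gives $\BE X_n\ge(\BE Y_n)^2/(16Mn)$. As $X$ is nondecreasing, $\BE X_n\le\Lambda_n$. Therefore
\begin{equation}\label{eq:YL}
\BE Y_n\le4\sqrt{Mn\Lambda_n}.
\end{equation}
Below, $C_1=4\sqrt M+8M$, and the meaning of ``large $n$'' does not depend on the mechanism.

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:regret}]
We may suppose $\Lambda_n\le\sqrt n$. Let $\delta\ge n^{-1/4}$. By \eqref{eq:YL}, the process in Lemma~\ref{lm:absorb} has $\BE J_n\le C_1\delta n$.

The steps of $I$ are bounded, centered and nondegenerate. So by the central limit theorem there is $c_1>0$ with $\BE|I_h|\ge c_1\sqrt h$ for all $h\ge1$. Apply Lemma~\ref{lm:absorb} with $l=k+h$, and sum over $0\le k\le n-h$. For $1\le h\le n/2$ this gives
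\[
\frac n2\,c_1\sqrt h\le2\sum_{k\le n}\BE Q_k(\delta)+hC_1\delta n .
\]
Let $\delta_1=\min\{1,c_1/(4C_1)\}$. For $\delta\le\delta_1$ take $h=\lfloor(\delta_1/\delta)^2\rfloor$, so that $1\le h\le\sqrt n$. The last term in the display is then at most half of the left-hand side. Hence, for large $n$,
\[
\frac1n\sum_{k\le n}\BE Q_k(\delta)\ge\frac{c_1\sqrt h}8\ge\frac c\delta,\qquad n^{-1/4}\le\delta\le\delta_1 .
\]
Integrating over $\delta$ gives $\Lambda_n\ge c\log(\delta_1n^{1/4})$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in part 3 of Theorem~\ref{thm:regret}]
Let $\theta\in(0,1)$ be a constant, and suppose that a clearing mechanism has $\Lambda_n\le\theta^2\sqrt n$. We derive a contradiction for small $\theta$ and large $n$. Take $\delta=\sqrt\theta\,n^{-1/4}$ in Lemma~\ref{lm:absorb}. By \eqref{eq:YL} and the definition of $\Lambda_n$,
\begin{equation}\label{eq:budget}
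\BE Y_n\le4\theta\sqrt M\,n^{3/4},\qquad \BE J_n\le C_1\sqrt\theta\,n^{3/4},\qquad\sum_{k\le n}\BE H_k\le\theta^2n^{3/2}.
\end{equation}

\smallskip
{\bf Step 1: each trade removes all the outer orders.} Consider the volume of asks in $(p^*,p^*+\delta]$, and the volume of bids in $[p^*-\delta,p^*)$, that arrive by step $\lfloor n/2\rfloor$. For large $n$ each has mean at least $m\delta\lfloor n/2\rfloor$, and variance at most its mean. So both exceed $m\sqrt\theta\,n^{3/4}/4$ with probability tending to $1$. Let $\mathcal A$ be the event that both exceed $Y_n$. By Markov's inequality,
\[
\BP(\mathcal A^c)\le16\sqrt{M\theta}/m+o(1).
\]
On $\mathcal A$, both $S_k(p^*+\delta)$ and $D_k(p^*-\delta)$ are positive for all $k\in(n/2,n]$. If $v_k>0$ at such a step then the book is left uncrossed, and so $Q_k(\delta)=0$.

\smallskip
{\bf Step 2: the imbalance often moves.} Let $h=\lfloor\sqrt n\rfloor$. Place $T=\lfloor n/(6h)\rfloor$ disjoint groups of steps in $(n/2,n]$, each made of three consecutive blocks of $h$ steps. Put $c_2=\BE P_1/4>0$. Call a group \emph{costly} if
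\begin{enumerate}
\item[(a)] $|I_l-I_k|\ge\sqrt h$ for every $k$ in its first block and every $l$ in its third block, and
\item[(b)] in each of these two blocks, the first $\lfloor h/2\rfloor$ orders add at least $c_2h$ to $P$.
\end{enumerate}
These conditions involve only the arrivals within the group. By Donsker's theorem the probability of (a) is bounded away from zero for large $n$. By the law of large numbers the probability of (b) tends to $1$. The groups are independent. So there is $c_3>0$, not depending on $\theta$, such that at least $c_3\sqrt n$ groups are costly with probability tending to $1$.

\smallskip
{\bf Step 3: each costly group must be paid for.} Suppose $\mathcal A$ holds, and consider a costly group. If the mechanism trades in both its first and its third block, then $J$ increases by at least $\sqrt h$ within the group, by Step 1, condition (a) and Lemma~\ref{lm:absorb}. Otherwise one of these blocks contains no trade. By (b), we then have $H_k\ge c_2h$ at each of the last $\lceil h/2\rceil$ steps of that block. So on $\mathcal A$ the number of costly groups is at most
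\[
\frac{J_n}{\sqrt h}+\frac2{c_2h^2}\sum_{k\le n}H_k .
\]
By \eqref{eq:budget}, this quantity has expectation at most $C\sqrt{\theta n}$, with $C$ independent of $\theta$. By Steps 1 and 2, for small $\theta$ and large $n$ it is at least $c_3\sqrt n$ with probability at least $1/2$. Choosing $\theta$ so small that also $C\sqrt\theta<c_3/2$ gives the contradiction.
\end{proof}

\section{Discussion.}\label{sec:discussion}

We end with two consequences of the results, and with the questions they leave open.

\subsection{Discounting.}

Assume (I), and discount the gains at step $n$ by the factor $(1-r)^n$. Summation by parts gives
\[
\sum_{n\ge1}(1-r)^n(G_n-G_{n-1})=r\sum_{n\ge1}(1-r)^nG_n .
\]
The expected shortfall from the same sum with $G_n^*$ in place of $G_n$ is thus $r\sum_n(1-r)^n\BE R_n$. For $r\le1/2$ this is at least a constant multiple of the average of $\BE R_n$ over $n\le1/r$.

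Theorem~\ref{thm:regret} therefore determines the order of the shortfall as $r\to0$. It is $1/r$ for continuous trading and $r^{-1/2}$ for the best clearing mechanism. It is $\log(1/r)$ for the best of all mechanisms. The single rule $L_n=\lfloor\sqrt n\rfloor$ attains this last order without reference to $r$.

\subsection{Dependent order flow.}

Part 1 of Theorem~\ref{thm:width} involves the order flow only through $\rho$ and the mean absolute imbalance of one batch. Up to constant factors, any dependence between batches is irrelevant. Suppose that batches of length $\tau$, taken from a fixed stationary flow, satisfy (S), and that their mean absolute imbalance has order $\tau^\gamma$ as $\tau\to\infty$. Long memory or heavy-tailed order sizes can give $\gamma>1/2$. The densities per step are proportional to $\tau$. So $\kappa_a-\kappa_b$ has order $\tau^{\gamma-1}$, and by Theorem~\ref{thm:threshold} the fraction of the gains from trade that is lost has order $\tau^{2\gamma-2}$.

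\subsection{Strategic traders.}

Like the long-term investors of~\cite{KY}, our traders state their valuations and do not react to the book. In a buffered market an impatient buyer could overstate her valuation to gain priority, and a fast trader could try to fill the buffer with her own orders. We have not analyzed either possibility. Nor does the model contain the public news which drives the race for speed in~\cite{BCS}, so our results do not bear on that argument for batch auctions. They concern only how well a market allocates in the face of random fluctuations of supply and demand.

It would be interesting to know whether logarithmic regret is compatible with truthful bidding by impatient traders. The best constant in front of $\log n$ is also unknown.

\begin{thebibliography}{99}

\bibitem{BF}
F.~Baccelli and S.~Foss.
\newblock On the saturation rule for the stability of queues.
\newblock {\em Journal of Applied Probability}, 32:494--507, 1995.

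\bibitem{Bray}
R.~L. Bray.
\newblock Logarithmic regret in multisecretary and online linear programs with continuous valuations.
\newblock arXiv:1912.08917.

\bibitem{BPD}
J.~Bredin, D.~C. Parkes, and Q.~Duong.
\newblock Chain: A dynamic double auction framework for matching patient agents.
\newblock {\em Journal of Artificial Intelligence Research}, 30:133--179, 2007.

\bibitem{BCS}
E.~Budish, P.~Cramton, and J.~Shim.
\newblock The high-frequency trading arms race: Frequent batch auctions as a market design response.
\newblock {\em Quarterly Journal of Economics}, 130:1547--1621, 2015.

\bibitem{DZ}
S.~Du and H.~Zhu.
\newblock What is the optimal trading frequency in financial markets?
\newblock {\em Review of Economic Studies}, 84:1606--1651, 2017.

\bibitem{KY}
F.~Kelly and E.~Yudovina.
\newblock A Markov model of a limit order book: thresholds, recurrence, and trading strategies.
\newblock {\em Mathematics of Operations Research}, 43:181--203, 2018. arXiv:1504.00579.

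\bibitem{KAG}
S.~Kerimov, I.~Ashlagi, and I.~Gurvich.
\newblock Dynamic matching: Characterizing and achieving constant regret.
\newblock {\em Management Science}, 70, 2024.

\bibitem{K62}
J.~F.~C. Kingman.
\newblock Some inequalities for the queue GI/G/1.
\newblock {\em Biometrika}, 49:315--324, 1962.

\bibitem{K73}
J.~F.~C. Kingman.
\newblock Subadditive ergodic theory.
\newblock {\em Annals of Probability}, 1:883--899, 1973.

\bibitem{LM}
R.~M. {\L}ochowski and P.~Mi{\l}o\'s.
\newblock On truncated variation, upward truncated variation and downward truncated variation for diffusions.
\newblock {\em Stochastic Processes and their Applications}, 123:446--474, 2013.

\bibitem{LMT}
S.~Loertscher, E.~V. Muir, and P.~G. Taylor.
\newblock Optimal market thickness.
\newblock {\em Journal of Economic Theory}, 200, 2022.

\bibitem{Loynes}
R.~M. Loynes.
\newblock The stability of a queue with non-independent inter-arrival and service times.
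\newblock {\em Proceedings of the Cambridge Philosophical Society}, 58:497--520, 1962.

\bibitem{Luckock}
H.~Luckock.
\newblock A steady-state model of the continuous double auction.
\newblock {\em Quantitative Finance}, 3:385--404, 2003.

\bibitem{Lueker}
G.~S. Lueker.
\newblock Average-case analysis of off-line and on-line knapsack problems.
\newblock {\em Journal of Algorithms}, 29:277--305, 1998.

\bibitem{McAfee}
R.~P. McAfee.
\newblock A dominant strategy double auction.
\newblock {\em Journal of Economic Theory}, 56:434--450, 1992.

\bibitem{Mendelson}
H.~Mendelson.
\newblock Market behavior in a clearing house.
\newblock {\em Econometrica}, 50:1505--1524, 1982.

\bibitem{PS}
V.~Per\v{z}ina and J.~M. Swart.
\newblock How much market making does a market need?
\newblock {\em Journal of Applied Probability}, 55, 2018. arXiv:1612.00981.

\bibitem{Stigler}
G.~J. Stigler.
\newblock Public regulation of the securities markets.
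\newblock {\em Journal of Business}, 37:117--142, 1964.

\bibitem{Swart}
J.~M. Swart.
\newblock Rigorous results for the Stigler--Luckock model for the evolution of an order book.
\newblock {\em Annals of Applied Probability}, 28:1491--1535, 2018.

\end{thebibliography}

\end{document}
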